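# A short proof that the compass difference of a bivariate function is a subgradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khan and Yuan showed that four directional derivatives of a locally Lipschitz continuous, directionally differentiable function of two variables determine a Clarke subgradient, called the compass difference. They also showed that, for L-smooth functions, this vector lies in the closed convex hull of Nesterov's lexicographic subdifferential. This article proves both statements without subdifferential calculus or nonsmooth mean-value theorems. The first follows from Clarke's definition after four terms are regrouped. The second requires, in addition, minimizing a continuous function on a segment. The same regrouping applies whenever the centered finite differences converge, even without directional differentiability.

## 1 Introduction

Methods for nonsmooth optimization usually require one subgradient per iteration, but directional derivatives are often easier to obtain. For functions of two variables, Khan and Yuan [7, Theorem 3.3] showed that directional derivatives along the four coordinate half-axes suffice. This article gives a simpler proof of their entire theorem, including its L-smooth part.

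The proof in [7] subtracts a linear function from the directional derivative, transfers the problem to this auxiliary function, and argues by contradiction. For Clarke's generalized gradient, it uses a sum rule and Lebourg's mean-value theorem [3], two inclusions between generalized gradients [4, 6], and a separating hyperplane. For the L-smooth part, it also uses Nesterov's calculus rules, mean-value theorem and inclusion theorem [9], and a lemma of Khan [5]. We know of no other proof of the full theorem. In related work, Audet and Hare [1] reconstruct polyhedral subdifferentials from directional derivatives, and Bobkov and Götze [2, Section 4] discuss constructions of subgradients for convex functions.

The proof below checks the inequalities that define Clarke's generalized gradient directly. Its first part uses only definitions. Its L-smooth part also uses the extreme value theorem and the description of a closed convex hull by its support function.

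Some ingredients are not new. The pairing of four points in Lemma 3.2 appears, for the auxiliary function, in [7, equation (3.3)]. The increments in (3.2) are those used by Michel and Penot [8] to define their generalized derivative, and the bound (3.2) is standard. The minimization on a segment is the usual argument for Rolle's theorem. That lexicographic subgradients are Clarke subgradients is due to Nesterov [9, Theorem 11], and is reproved here. The contribution of this article is to show that these elementary steps suffice.

Section 2 recalls the definitions needed to state the theorem. Section 3 contains the proof and two by-products, and Section 4 gives examples that mark the limits of the argument.

## 2 Mathematical background

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $e_{(i)}$ for the $i$th coordinate vector. In this section, $X\subset\mathbb R^n$ is open, $x\in X$, and $f:X\to\mathbb R$.

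### 2.1 Directional derivatives and support functions

**Definition 2.1.** The function $f$ is *directionally differentiable* at $x$ if the limit
$$
f'(x;d):=\lim_{t\downarrow0}\frac{f(x+td)-f(x)}{t}
$$
exists in $\mathbb R$ for every $d\in\mathbb R^n$.

Rescaling $t$ shows that every directional derivative is positively homogeneous: $f'(x;\lambda d)=\lambda f'(x;d)$ for $\lambda\ge0$.

The *support function* of a nonempty bounded set $S\subset\mathbb R^n$ is $\sigma_S(d):=\sup_{s\in S}\langle s,d\rangle$. It is subadditive and Lipschitz continuous. A standard form of the separation theorem [10, Theorem 13.1] states that
$$
\operatorname{cl}\operatorname{conv}S=\{c\in\mathbb R^n:\ \langle c,d\rangle\le\sigma_S(d)\ \text{ for all } d\in\mathbb R^n\}. \tag{2.1}
$$

### 2.2 Nonsmooth analysis

Suppose now that $f$ is locally Lipschitz continuous, with Lipschitz constant $L$ near $x$.

**Definition 2.2** (Clarke [3]). The *generalized directional derivative* and the *generalized gradient* of $f$ at $x$ are
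$$
f^\circ(x;d):=\limsup_{y\to x,\ t\downarrow0}\frac{f(y+td)-f(y)}{t},
\qquad
\partial f(x):=\{s:\ \langle s,d\rangle\le f^\circ(x;d)\ \text{ for all } d\in\mathbb R^n\}.
$$

It is immediate that $f^\circ(x;\cdot)$ is positively homogeneous, that $f^\circ(x;d)\le L\|d\|$, and that $\partial f(x)$ is closed, convex and bounded.

**Definition 2.3** (Nesterov [9]). The function $f$ is *L-smooth* at $x$ if, for all $m_{(1)},\dots,m_{(n)}\in\mathbb R^n$, the functions
$$
f^{(0)}:=f'(x;\cdot),\qquad f^{(k)}:=[f^{(k-1)}]'(m_{(k)};\cdot),\quad k=1,\dots,n,
$$
exist on $\mathbb R^n$. When the vectors $m_{(k)}$ form a basis, $f^{(n)}$ has the form $\langle s,\cdot\rangle$, and $s$ is the *lexicographic subgradient* for that ordered basis. These vectors $s$, taken over all ordered bases, make up the *lexicographic subdifferential* $\partial_{\mathrm L}f(x)$.

## 3 Verifying a subgradient from the definitions

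This section first bounds the compass difference by one increment of the directional derivative. Both parts of the theorem are then deduced from this bound.

### 3.1 Compass differences

**Definition 3.1** (Khan and Yuan [7]). If $f$ is directionally differentiable at $x$, its *compass difference* $\Delta^\oplus f(x)$ is the vector with components
$$
\Delta_i^\oplus f(x):=\tfrac12\big(f'(x;e_{(i)})-f'(x;-e_{(i)})\big).
$$

The next lemma reflects the fact that the rhombus with vertices $(\pm d_1,0)$ and $(0,\pm d_2)$ has two opposite sides that are translates of the vector $d$.

**Lemma 3.2.** *Let $X\subset\mathbb R^2$ be open, and let $f:X\to\mathbb R$ be directionally differentiable at $x\in X$. Set $h:=f'(x;\cdot)$ and $c:=\Delta^\oplus f(x)$. For each $d\in\mathbb R^2$, there is $u\in\{(-d_1,0),\,(0,-d_2)\}$ such that*
$$
\langle c,d\rangle\le h(u+d)-h(u). \tag{3.1}
$$

*Proof.* The identity $h(\lambda e_{(i)})-h(-\lambda e_{(i)})=2\lambda c_i$ holds for $\lambda\ge0$ by positive homogeneity. It then holds for $\lambda<0$ because both sides are odd in $\lambda$. With $a:=(d_1,0)$ and $b:=(0,d_2)$, it gives
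$$
2\langle c,d\rangle=h(a)-h(-a)+h(b)-h(-b)=\big[h(b)-h(-a)\big]+\big[h(a)-h(-b)\big].
$$
Since $d=a+b$, the two brackets equal $h(u+d)-h(u)$ for $u=-a$ and $u=-b$, respectively. The larger of them is at least $\langle c,d\rangle$. ∎

### 3.2 Nonconvex functions of two variables

The following is the main theorem of [7].

**Theorem 3.3.** *Let $X\subset\mathbb R^2$ be open, let $f:X\to\mathbb R$ be locally Lipschitz continuous, and let $x\in X$.*

*(a) If $f$ is directionally differentiable at $x$, then $\Delta^\oplus f(x)\in\partial f(x)$.*

*(b) If $f$ is L-smooth at $x$, then $\Delta^\oplus f(x)\in\operatorname{cl}\operatorname{conv}\partial_{\mathrm L}f(x)\subset\partial f(x)$.*

*Proof.* Let $h$ and $c$ be as in Lemma 3.2.

**Part (a).** For all $u,d\in\mathbb R^2$, taking $y=x+tu$ in Definition 2.2 gives
$$
h(u+d)-h(u)=\lim_{t\downarrow0}\frac{f(x+tu+td)-f(x+tu)}{t}\le f^\circ(x;d). \tag{3.2}
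$$
By (3.1) and (3.2), $\langle c,d\rangle\le f^\circ(x;d)$ for every $d$. That is, $c\in\partial f(x)$.

**The inclusion in (b).** Suppose that a function $g$ satisfies $g(u+d)-g(u)\le f^\circ(x;d)$ for all $u$ and $d$. Then so does any directional derivative $g'(m;\cdot)$, because
$$
g'(m;u+d)-g'(m;u)=\lim_{t\downarrow0}\frac{g(m+tu+td)-g(m+tu)}{t},
$$
and each quotient is at most $f^\circ(x;td)/t=f^\circ(x;d)$. The bound (3.2) therefore passes from $h=f^{(0)}$ to $f^{(1)}$ and then to $f^{(2)}$. When $f^{(2)}=\langle s,\cdot\rangle$, it says that $s\in\partial f(x)$. So the closed convex set $\partial f(x)$ contains $\operatorname{cl}\operatorname{conv}\partial_{\mathrm L}f(x)$.

**The membership in (b).** The set $\partial_{\mathrm L}f(x)$ is nonempty and, by the inclusion just proved, bounded. Its support function is thus continuous, so the inequalities in (2.1) need only be checked on a dense set of directions. It suffices, then, to fix $d$ with $d_1d_2\neq0$ and find $s\in\partial_{\mathrm L}f(x)$ with $\langle c,d\rangle\le\langle s,d\rangle$.

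Take $u$ from Lemma 3.2, and set
$$
\varphi(t):=h(u+td)-t\langle c,d\rangle,\qquad t\in[0,1].
$$
This function is continuous, since (3.2) shows that $h$ is Lipschitz continuous. By (3.1), $\varphi(0)\le\varphi(1)$, so $\varphi$ attains its minimum at some $\tau<1$. Its right derivative at $\tau$ exists by L-smoothness and is nonnegative. With $z:=u+\tau d$, this means that
$$
\langle c,d\rangle\le h'(z;d).
$$

Now $\det[z\ \ d]=\det[u\ \ d]=\pm d_1d_2\ne0$, so $(m_{(1)},m_{(2)}):=(z,d)$ is a basis. Let $s$ be its lexicographic subgradient. Since $f^{(1)}=h'(z;\cdot)$ is positively homogeneous,
$$
\langle s,d\rangle=f^{(2)}(d)=\lim_{t\downarrow0}\frac{f^{(1)}(d+td)-f^{(1)}(d)}{t}=f^{(1)}(d)=h'(z;d)\ge\langle c,d\rangle,
$$
as required. ∎

The proof of the theorem is now complete. Applying the regrouping of Lemma 3.2 to $f$ itself weakens the hypothesis of part (a).

**Proposition 3.4.** *Let $X\subset\mathbb R^2$ be open, let $f:X\to\mathbb R$ be locally Lipschitz continuous, and let $x\in X$. If the limits*
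$$
c_i:=\lim_{t\downarrow0}\frac{f(x+te_{(i)})-f(x-te_{(i)})}{2t},\qquad i=1,2,
$$
*exist, then $c\in\partial f(x)$.*

*Proof.* Given $d\in\mathbb R^2$, set $a:=(d_1,0)$ and $b:=(0,d_2)$. Rescaling $t$ shows that $(f(x+ta)-f(x-ta))/t\to2c_1d_1$, and likewise for $b$. Adding and regrouping,
$$
2\langle c,d\rangle=\lim_{t\downarrow0}\left[\frac{f(x+tb)-f(x-ta)}{t}+\frac{f(x+ta)-f(x-tb)}{t}\right]\le2f^\circ(x;d),
$$
since the two quotients are those of Definition 2.2 with $y=x-ta$ and $y=x-tb$. ∎

### 3.3 Convex functions and compact convex sets

For a convex function, Clarke's generalized gradient is the usual subdifferential [3], so Theorem 3.3 yields a subgradient in the classical sense. The geometric counterpart [7, Corollary 3.10] follows from Lemma 3.2 without reference to subgradients.

**Corollary 3.5.** *Let $C\subset\mathbb R^2$ be nonempty, compact and convex. The center of the smallest axis-parallel box containing $C$ belongs to $C$.*

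*Proof.* The $i$th coordinate ranges over $[-\sigma_C(-e_{(i)}),\,\sigma_C(e_{(i)})]$ on this box. Since $\sigma_C'(0;\cdot)=\sigma_C$, the center is $c=\Delta^\oplus\sigma_C(0)$. For each $d$, Lemma 3.2 and subadditivity give
$$
\langle c,d\rangle\le\sigma_C(u+d)-\sigma_C(u)\le\sigma_C(d).
$$
Hence $c\in C$ by (2.1). ∎

## 4 Examples

The first example uses a function from [7, Example 4.3] to show that Lemma 3.2 fails in three dimensions, however $u$ is chosen.

**Example 4.1.** On $\mathbb R^3$, let
$$
f(x):=\max\{x_1+x_2-x_3,\ \ x_1-x_2+x_3,\ \ -x_1+x_2+x_3\}.
$$
Then $f'(0;\cdot)=f$ and $f(\pm e_{(i)})=1$, so $\Delta^\oplus f(0)=0$. For $d:=(-1,-1,-1)$, we have $f(u+td)-f(u)=-t$ for all $u$ and $t$. Thus no $u$ satisfies (3.1). Moreover $f^\circ(0;d)=-1$, so $0\notin\partial f(0)$.

The second example shows that the limit in Proposition 3.4 cannot be replaced by a limit along a sequence of step sizes.

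**Example 4.2.** Let $g(r):=r\sin(\pi\log_2|r|)$ for $r\ne0$, and $g(0):=0$. This function is odd and Lipschitz continuous, and $g(2r)=-2g(r)$. Define $f(x):=g(x_1+2x_2)$.

Since $f$ is constant along lines parallel to $(2,-1)$, we have $f^\circ(0;\pm(2,-1))=0$. Every $s\in\partial f(0)$ therefore satisfies $s_2=2s_1$. However, the vector of centered differences at $0$ with step $t$ is $\sin(\pi\log_2t)\,(1,-2)$. Along $t_k:=2^{1/2-2k}\to0$, this vector equals $(1,-2)\notin\partial f(0)$.

## 5 Conclusion

In two dimensions, $\langle\Delta^\oplus f(x),d\rangle$ is the average of two increments of $f'(x;\cdot)$ along $d$. Clarke's generalized directional derivative bounds both increments by definition, which makes the compass difference a Clarke subgradient. For an L-smooth function and $d$ off the axes, minimizing along one of the two segments produces a lexicographic subgradient $s$ with $\langle\Delta^\oplus f(x),d\rangle\le\langle s,d\rangle$, which gives the sharper statement.
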